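# A dimension-free Cramér–Wold inequality and the stability of joint probabilistic constraints with normal data

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a normal distribution on $\mathbb R^s$ and $\nu$ any probability measure. We prove that $\mu$ and $\nu$ differ by at most $\varepsilon$ on every intersection of $k$ half-spaces, provided that they differ by at most $\exp(-C\log^{13}(ek/\varepsilon))$ on single half-spaces. The constant $C$ is absolute. Thus, for normal data, the half-space discrepancy controls joint probabilistic constraints with a loss that is only quasi-polynomial in the number of rows and the accuracy. Examples show that a polynomial loss is impossible, and that for general mixtures of normal distributions the loss is at least $\exp(c\sqrt{k/\log k})$. We derive stability estimates for optimal values under the usual constraint qualifications. We also obtain explicit deterministic scenario sets of quasi-polynomial size that serve all linear joint constraints with $k$ rows and normal data.

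**Keywords:** Joint probabilistic constraints, distribution sensitivity, half-space discrepancy, Cramér–Wold theorem, scenario generation.

## 1. Introduction

A stability estimate for a stochastic program is useful only if one can control the distance of probability measures that appears in it. Römisch and Schultz [26] made this a guiding concern of their analysis. They showed that, under a constraint qualification, the optimal value of a program with probabilistic constraints satisfies a local Lipschitz estimate in the discrepancy over the constraint events. For one linear inequality with normally distributed coefficients [26, corollary 3.10], this is the half-space discrepancy

$$\alpha_H(\mu,\nu):=\sup\{|\mu(H)-\nu(H)|: H\subset\mathbb R^s \text{ a half-space}\},$$

which involves only one-dimensional distribution functions.

Call a set a *$k$-polyhedron* if it is empty or an intersection of at most $k$ closed half-spaces. For a joint constraint with $k$ rows, the same theory leads to

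$$\alpha_k(\mu,\nu):=\sup\{|\mu(P)-\nu(P)|: P\subset\mathbb R^s\text{ a $k$-polyhedron}\}.$$

We ask whether $\alpha_H$ still suffices for such constraints, and at what price. The number of rows may be large and the admissible risk small, so the dependence on $k$ and on the accuracy both matter. Our main result (theorem 3.1) states that, for every normal distribution $\mu$ and every probability measure $\nu$,

$$\alpha_k(\mu,\nu)\le Ck\exp\Big(-c\big(\log(1/\alpha_H(\mu,\nu))\big)^{1/13}\Big). \tag{1.1}$$

The constants are absolute. The dimension, the covariance matrix and the angles between the rows do not enter.

Section 2 contains the analytic work. Its main step is geometric: contracting a $k$-polyhedron slightly towards its barycentre removes only a small *fraction* of its normal measure, even when that measure is very small. We can therefore remove a smoothed core from a polyhedron, split the rest into new polyhedra, and repeat. Each round halves the remaining measure, which is the source of the logarithmic dependence on the accuracy. The outcome is a pair of functions with controlled Fourier transforms that enclose the indicator of the polyhedron.

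In section 3 we prove (1.1) and apply it to programs with several joint constraints, to polyhedral recourse costs and to scenario generation. Two examples mark the limits of the result. The exponent $1/13$ cannot be replaced by a number greater than $1/2$. For mixtures of normal distributions, $\alpha_k$ can stay bounded away from zero while $\alpha_H\le\exp(-c\sqrt{k/\log k})$. We do not determine the best exponent, our bounds are not meant for numerical use, and we leave the case of general logarithmic concave measures open.

We turn to related work. Without assumptions on the measures, the Cramér–Wold theorem is unstable for distances of discrepancy type [27]. Quantitative versions for transport distances are given in [3,21]. Their Hölder exponents are of the order of the reciprocal dimension, so that, applied to the $k$ row values, they require an accuracy exponentially small in $k$. For the role of discrepancies in the stability of solution sets, see [13].

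The normal surface measure of a $k$-polyhedron is $O(\sqrt{\log k})$ by a theorem of Nazarov (see [16,20]), and a corresponding bound for dilations appears in [8]. These are absolute estimates, whereas our iteration needs the relative estimate of proposition 2.2. Smoothing followed by truncation of the Hermite series was used for polyhedra in [16]. The passage from mean-square to two-sided approximation is due to Bazzi [2], and we use Razborov's form of it [25]. Its combination with Fourier norms follows the work on Boolean formulas in [7,19].

Explicit point sets that imitate the normal distribution on polyhedra have been studied as pseudorandom generators. In the constructions known to us, the logarithm of the number of points grows polynomially in $1/\varepsilon$ [5,12] or in $k$ [11]; see [22] for the discrete cube. In corollary 3.7 it grows polynomially in $\log(k/\varepsilon)$.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. We write $\gamma$ for the standard normal distribution on the space at hand, $\|\cdot\|_2$ for the norm of $L_2(\gamma)$, $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. Results quoted from the literature are stated in the appendix.

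## 2. Normal measure of polyhedra and approximation of their indicators

Let $Q\subset\mathbb R^n$ be a polyhedron with $\gamma(Q)>0$. Denote by $b$ and $\Sigma$ the mean and the covariance matrix of $\gamma(\cdot\mid Q)$, and by $\lambda_1,\dots,\lambda_n$ the eigenvalues of $\Sigma$. For $0\le\tau\le1$ put

$$Q_\tau:=b+(1-\tau)(Q-b).$$

**LEMMA 2.1**

If $\gamma(Q)\ge e^{-\kappa}$, then $0<\lambda_j\le1$ for all $j$, $\ b+\Sigma^{1/2}B\subset Q$, and

$$|b|^2+\sum_j(\lambda_j-1-\log\lambda_j)\le2\kappa. \tag{2.1}$$

For each subspace $V$ of dimension $N\ge1$, the $N$-dimensional volume of $V\cap\Sigma^{1/2}B$ is at least $e^{-\kappa}(eN)^{-N/2}$.

*Proof*

The bound $\lambda_j\le1$ is lemma A.1(b). By lemma A.1(a),(c), an affine function $s(z)=\langle a,z\rangle+a_0$ that is nonnegative on $Q$ satisfies

$$|\Sigma^{1/2}a|\le s(b). \tag{2.2}$$

This gives the inclusion.

The relative entropy of $\gamma(\cdot\mid Q)$ with respect to $\gamma$ is $-\log\gamma(Q)\le\kappa$. It also equals $\frac n2\log2\pi+\frac12(|b|^2+\operatorname{tr}\Sigma)$ minus the differential entropy. The differential entropy is at most $\frac12\log\det(2\pi e\Sigma)$, and (2.1) follows.

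By (2.1), the product of any $N$ eigenvalues is at least $e^{-2\kappa-N}$. By interlacing, the compression of $\Sigma^{-1}$ to $V$ therefore has determinant at most $e^{2\kappa+N}$. The unit ball of $V$ has volume at least $N^{-N/2}$, which proves the last assertion. □

The following estimate is the basis of the paper.

**PROPOSITION 2.2**

There is an absolute constant $C_0\ge200$ with the following property. Let $Q\subset\mathbb R^n$ be a $k$-polyhedron with $\gamma(Q)\ge e^{-\kappa}$, where $\kappa\ge1$, and put $\ell:=1+\log k$. Then

$$\gamma(Q_\tau)\ge(1-C_0\kappa\ell^2\tau)\,\gamma(Q)\qquad(0\le\tau\le1).$$

*Proof*

Put $\rho:=1/(100\ell)$. It suffices to show that

$$\gamma(Q_{\rho/2})\ge e^{-C\kappa\ell}. \tag{2.3}$$

Indeed, for $\tau\le\rho/2$ and $\theta:=2\tau/\rho$ we have $Q_\tau=(1-\theta)Q+\theta Q_{\rho/2}$. Logarithmic concavity then gives

$$\gamma(Q_\tau)/\gamma(Q)\ge\gamma(Q_{\rho/2})^\theta\ge1-200C\kappa\ell^2\tau.$$

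For $\tau>\rho/2$ the assertion is trivial.

*Step 1: removal of atypical points.* Write $\pi_V$ for the orthogonal projection onto a subspace $V$. Let $G$ be the set of all $z$ such that

$$|\pi_Vz|^2\le8(\ell\dim V+\kappa)$$

for every subspace $V$ spanned by normals of the constraints of $Q$. There are at most $k^N$ such subspaces of dimension $N$, and $\int\exp(|\pi_Vz|^2/4)\,d\gamma=2^{N/2}$. Hence

$$\gamma(\mathbb R^n\setminus G)\le\sum_{N\ge1}k^N2^{N/2}e^{-2N\ell-2\kappa}\le\tfrac14e^{-\kappa}. \tag{2.4}$$

*Step 2: most points of $Q$ project onto faces of $Q_\rho$ of small codimension.* Let $\Pi$ be the metric projection onto $Q_\rho$. For each nonempty face $F$ of $Q_\rho$, including $Q_\rho$ itself, put

$$Z_F:=\{z\in Q\cap G:\Pi z\in\operatorname{ri}F\}.$$

These sets partition $Q\cap G$. Let $N=N(F)$ be the codimension of $F$, and let $V$ be the orthogonal complement of the direction space of $F$. The affine hull of $F$ is defined by $N$ of the constraints. Thus $V$ is spanned by $N$ normals, and at most $k^N$ faces have codimension $N$.

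Put $Y:=N\ell+\kappa$. For $z\in Z_F$, the definition of $G$ and (2.1) give

$$|\pi_Vz|\le3\sqrt Y,\qquad|\pi_V(z-b)|\le5\sqrt Y.$$

The vector $v:=z-\Pi z$ belongs to $V$. Since $z\in Q$, the point $z-\rho(z-b)$ belongs to $Q_\rho$. The variational inequality for $\Pi$ yields $\langle v,v-\rho(z-b)\rangle\le0$, and therefore

$$|v|\le\rho\,|\pi_V(z-b)|\le5\rho\sqrt Y. \tag{2.5}$$

Consider the map $Tz:=2z-\Pi z$. It is injective on $\mathbb R^n$, because $\Pi Tz=\Pi z$ and hence $z=(Tz+\Pi Tz)/2$. On $Z_F$, the map $\Pi$ agrees with the orthogonal projection onto the affine hull of $F$. So $T$ agrees there with an affine map of determinant $2^N$. Moreover, by (2.5),

$$\tfrac12(|Tz|^2-|z|^2)=\langle\pi_Vz,v\rangle+\tfrac12|v|^2\le16\rho Y\le0.16N+\kappa.$$

A change of variables gives $\gamma(TZ_F)\ge e^{N/2-\kappa}\gamma(Z_F)$. The sets $TZ_F$ are disjoint, whence

$$\sum_Fe^{N(F)/2}\gamma(Z_F)\le e^\kappa.$$

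Consequently, the sets $Z_F$ with $N(F)>8\kappa$ have total measure at most $e^{-3\kappa}\le\frac14e^{-\kappa}$. By (2.4), the other sets have total measure at least $\frac12e^{-\kappa}$. There are at most $(k+1)^{8\kappa}\le e^{8\kappa\ell}$ of them. We can therefore fix a face $F$ with

$$N\le8\kappa,\qquad\gamma(Z_F)\ge e^{-10\kappa\ell}.$$

*Step 3: thickening this face.* If $N=0$, then $Z_F\subset Q_\rho\subset Q_{\rho/2}$ and (2.3) follows. Let $N\ge1$. By convexity and lemma 2.1,

$$Q_\rho+\tfrac\rho2\Sigma^{1/2}B\subset Q_\rho+\tfrac\rho2(Q-b)=Q_{\rho/2}.$$

For $z\in Z_F$, the section $(z+V)\cap Q_{\rho/2}$ thus contains $\Pi z+\frac\rho2(V\cap\Sigma^{1/2}B)$. Every point $y$ of the latter set satisfies $|\pi_Vy|\le4\sqrt Y$. The standard normal measure of the section, taken in the variable $\pi_Vy$, is therefore at least

$$(2\pi)^{-N/2}e^{-8Y}(\rho/2)^Ne^{-\kappa}(eN)^{-N/2}\ge e^{-C\kappa\ell}.$$

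Here we used $N\le\min\{k,8\kappa\}$ and $Y\le9\kappa\ell$. Fubini's theorem gives $\gamma(Q_{\rho/2})\ge e^{-C\kappa\ell}\gamma(Z_F)$, which proves (2.3). □

Let $\mathcal A$ be the space of real functions of the form $g(z)=\int e^{i\langle\xi,z\rangle}\vartheta(d\xi)$, where $\vartheta$ is a complex measure with

$$\|g\|_{\mathcal A}:=\int(1+|\xi|)\,|\vartheta|(d\xi)<\infty.$$

This norm is submultiplicative, and $\|1\|_{\mathcal A}=1$. It is unchanged by rotations and by adding variables on which $g$ does not depend. If $g\in C^2(\mathbb R)$ vanishes outside $[-2R,2R]$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|g\|_{\mathcal A}\le C\sqrt R\,(\sup|g|+\sup|g''|). \tag{2.6}$$

Our next aim is to approximate functions smoothed with a small multiple of the covariance matrix $\Sigma$. This matrix may have very small eigenvalues, but by (2.1) it has few of them.

**LEMMA 2.3**

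Let $\kappa\ge1$ and $0<\sigma^2\le1/\kappa$. Let $\Sigma$ be a symmetric $n\times n$ matrix whose eigenvalues satisfy $0<\lambda_j\le1$ and $\sum_j(\lambda_j-1-\log\lambda_j)\le2\kappa$. For a Borel function $f:\mathbb R^n\to[0,1]$ put

$$u(z):=\int f(z+\sigma\Sigma^{1/2}y)\,\gamma(dy),\qquad d:=\lceil20\kappa/\sigma^2\rceil.$$

Then there is $g\in\mathcal A$ with $\|u-g\|_2\le e^{-\kappa}$ and $\|g\|_{\mathcal A}\le(2nd)^{Cd}$.

*Proof*

We may assume that $\Sigma$ is diagonal. Put $\eta:=e^{-\kappa}/3$ and $\Lambda:=d\log(2nd)$, and note that $d\ge20\kappa^2$. Call an index $j$ *thin* if $\lambda_j<1/2$, and *wide* otherwise. There are at most $11\kappa$ thin indices, and $\lambda_j\ge e^{-2\kappa-1}$ for all $j$.

Expand $u=\sum_mc_mh_m$ in orthonormal Hermite polynomials. Apply lemma A.2(a) to the function $y\mapsto f((I+\sigma^2\Sigma)^{1/2}y)$, with $r_j=(1+\sigma^2\lambda_j)^{-1/2}$. We obtain

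$$\sum_mc_m^2\prod_j(1+\sigma^2\lambda_j)^{m_j}\le1.$$

Let $J$ be the set of multi-indices for which the product is at most $\eta^{-2}$, and put $p:=\sum_{m\in J}c_mh_m$. Then $\|u-p\|_2\le\eta$.

Since $\log(1+x)\ge x/2$ on $[0,1]$, each $m\in J$ satisfies $\sum_jm_j\lambda_j\le10\kappa/\sigma^2$. Its wide entries thus have sum at most $d$, and each thin entry is at most $de^{3\kappa}$. In particular,

$$|J|\le(n+1)^d(1+de^{3\kappa})^{11\kappa}\le e^{C\Lambda}.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Xi(z):=\prod_{j\text{ thin}}\chi(z_j/R)$, where $R^2=C\kappa$ is so large that $\|1-\Xi\|_2\le\eta$. Then

$$\|u-\Xi p\|_2\le\|(1-\Xi)u\|_2+\|\Xi(u-p)\|_2\le2\eta.$$

In each term of $\Xi p$, insert a factor $\chi(z_j/R')$ for every wide index $j$ with $m_j\ge1$. Let $g$ be the resulting sum. By independence of the coordinates, Hölder's inequality and lemma A.2(b), the insertion changes a term in $L_2(\gamma)$ by at most

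$$3^{d/2}\big(2de^{-R'^2/2}\big)^{1/4}.$$

We choose $R'^2=C\Lambda$ with $C$ so large that these changes add up to at most $\eta$. Then $\|u-g\|_2\le3\eta$.

It remains to bound the norm. We use (2.6) and lemma A.2(c). A thin factor $\chi(\cdot/R)h_{m_j}$ has norm at most

$$C\sqrt R\,(1+m_j)e^{R^2}\le e^{C(\kappa+\log d)}.$$

A wide factor $\chi(\cdot/R')h_{m_j}$ with $m_j\ge1$ has norm at most

$$C\sqrt{R'}\,m_j(2R'+\sqrt{m_j})^{m_j}\le(2nd)^{Cm_j}.$$

The remaining factors equal $1$, and $|c_m|\le1$. Each term of $g$ therefore has norm at most $e^{C\Lambda}$. Summation over $J$ completes the proof. □

The two preceding results give one round of the decomposition.

**LEMMA 2.4**

Let $n\le k$, $\ \ell:=1+\log k$ and $\kappa\ge\ell$. Let $Q\subset\mathbb R^n$ be a $k$-polyhedron with $\gamma(Q)\ge e^{-\kappa}$. Then, almost everywhere,

$$1_Q=v+\sum_jw_j1_{Q^j},$$

where the sum is finite and the following holds.

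(i) The sets $Q^j$ are $(k+1)$-polyhedra, $w_j\ge0$, $\ \sum_jw_j\le k$, and $\sum_jw_j\gamma(Q^j)\le\gamma(Q)/2$.

(ii) The function $v$ is nonnegative, and there is $g\in\mathcal A$ with

$$\|v-g\|_2\le3e^{-\kappa},\qquad\|g\|_{\mathcal A}\le\exp\big(C\kappa^4\ell^4(\ell+\log\kappa)\big).$$

*Proof*

The case $Q=\mathbb R^n$ is trivial. Otherwise write $Q=\{s_i\ge0,\ i=1,\dots,k\}$, where $s_i$ is affine with gradient $a_i\ne0$. Put

$$\tau:=\frac1{4C_0\kappa\ell^2},\qquad\sigma:=\frac\tau{2\sqrt\kappa}.$$

By proposition 2.2, $\gamma(Q_{2\tau})\ge\gamma(Q)/2$. For $y\in\mathbb R^n$ we have

$$Q_\tau+y=\{s_i\ge\theta_i,\ i=1,\dots,k\},\qquad\theta_i:=\tau s_i(b)+\langle a_i,y\rangle.$$

Call $y$ *admissible* if $|\langle a_i,y\rangle|\le\tau s_i(b)$ for all $i$. In that case $Q_{2\tau}\subset Q_\tau+y\subset Q$. Up to null sets, $Q\setminus(Q_\tau+y)$ is then the disjoint union of the $k$ sets

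$$\{s_j\ge\theta_j\ (j<i),\quad0\le s_i\le\theta_i,\quad s_j\ge0\ (j>i)\},\qquad i=1,\dots,k.$$

These are $(k+1)$-polyhedra of total measure at most $\gamma(Q)/2$. Hence every finite average $v$ of indicators $1_{Q_\tau+y}$ with admissible $y$ gives a decomposition satisfying (i).

Now let $y$ be normal with mean zero and covariance matrix $\sigma^2\Sigma$, and put $u(z):=\mathbb E\,1_{Q_\tau+y}(z)$. By (2.2), the probability that $y$ is not admissible is at most $2ke^{-2\kappa}\le e^{-\kappa}$. Conditioning on admissibility thus changes $u$ by at most $e^{-\kappa}$ at every point.

An average of $N$ independent indicators drawn from the conditional law has expected squared $L_2(\gamma)$-distance at most $1/N$ from its mean. So some finite average $v$ satisfies $\|v-u\|_2\le2e^{-\kappa}$. By lemma 2.1, we may apply lemma 2.3 to $u$, with $d\le C\kappa^4\ell^4$. This gives (ii). □

**PROPOSITION 2.5**

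For every $k$-polyhedron $P\subset\mathbb R^s$ and every $\eta\in(0,1]$ there is $g\in\mathcal A$ with

$$\|1_P-g\|_2\le\eta,\qquad\|g\|_{\mathcal A}\le\exp\big(C\log^{13}(ek/\eta)\big).$$

*Proof*

The indicator of $P$ depends only on the projection onto the span of the normals, so we may assume $s\le k$. Put

$$L:=\log(ek/\eta),\quad D:=\lceil\log_2(16/\eta^2)\rceil,\quad W:=(k+D)^{D+1},\quad\kappa:=D+\log W.$$

Then $1+\log(k+D)\le\min\{\kappa,CL\}$ and $\kappa\le CL^2$.

Start with the polyhedron $P$, with weight $1$, and perform $D$ rounds. In each round, set aside the current polyhedra of measure less than $e^{-\kappa}$, and decompose the others by lemma 2.4, multiplying the weights.

The polyhedra produced in round $i$ have at most $k+i$ constraints. Their weights add up to at most $(k+D)^i$, and their weighted measures add up to at most $2^{-i}$. The total weight of all polyhedra that occur is therefore at most $W$. We arrive at an identity

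$$1_P=\sum_j\omega_jv_j+r\quad\text{almost everywhere},\qquad\omega_j\ge0,\quad\sum_j\omega_j\le W.$$

Here the $v_j$ are as in lemma 2.4(ii). The function $r$ is the weighted sum of the indicators that were set aside or are left after the last round. All terms are nonnegative, so $0\le r\le1$ almost everywhere, and

$$\|r\|_2^2\le\int r\,d\gamma\le We^{-\kappa}+2^{-D}\le\eta^2/8.$$

Let $g_j$ be the approximation of $v_j$ given by lemma 2.4, and put $g:=\sum_j\omega_jg_j$. Then

$$\|1_P-g\|_2\le\eta/\sqrt8+3We^{-\kappa}\le\eta.$$

Finally, $\|g\|_{\mathcal A}\le W\exp(CL^8\cdot L^4\cdot L)\le\exp(CL^{13})$. □

A perturbed measure may be singular with respect to $\gamma$, so mean-square approximation is not enough for our purpose. We obtain pointwise bounds by the device of Bazzi and Razborov [2,25].

**THEOREM 2.6**

There is an absolute constant $C_1\ge1$ such that, for every $k$-polyhedron $P\subset\mathbb R^s$ and every $\varepsilon\in(0,1]$, there are $f^-,f^+\in\mathcal A$ with $f^-\le1_P\le f^+$ everywhere and

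$$\int(f^+-f^-)\,d\gamma\le\varepsilon,\qquad\|f^\pm\|_{\mathcal A}\le\exp\big(C_1\log^{13}(ek/\varepsilon)\big).$$

*Proof*

Leaving aside the trivial cases, write $P=H_1\cap\dots\cap H_k$. Put $P_0:=\mathbb R^s$, $\ P_j:=H_1\cap\dots\cap H_j$, $\ t_i:=1-1_{H_i}$ and $\eta:=\varepsilon/(13k^2)$. Sorting points by the first violated constraint gives

$$1_{P_j}=1-\sum_{i\le j}t_i1_{P_{i-1}}. \tag{2.7}$$

For every interval $I\subset\mathbb R$ there is a smooth function $\varphi$ with $0\le\varphi\le1_I$, $\ \|1_I-\varphi\|_2\le\eta$ and $\|\varphi\|_{\mathcal A}\le(C/\eta)^C$. To see this, intersect $I$ with $[-2/\eta,2/\eta]$, use transitions of width $c\eta^2$, and apply (2.6). If the intersection is too short, take $\varphi=0$. Applying this on both sides of the hyperplane bounding $H_i$, we find functions $t_i^\pm$ with

$$0\le t_i^-\le t_i\le t_i^+\le1,\qquad\|t_i^\pm-t_i\|_2\le\eta,\qquad\|t_i^\pm\|_{\mathcal A}\le(C/\eta)^C.$$

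Let $g_i$ approximate $1_{P_i}$ within $\eta$ as in proposition 2.5, and put

$$U_j:=\Big(1-\sum_{i\le j}t_i^-g_{i-1}\Big)^2,\qquad j=0,\dots,k.$$

On $P_j$, the functions $t_i^-$ with $i\le j$ vanish, so $U_j=1$ there. Thus $U_j\ge1_{P_j}$ everywhere. By (2.7), the expression in parentheses is within $2k\eta$ of $1_{P_j}$ in $L_2(\gamma)$. Hence

$$\int(U_j-1_{P_j})\,d\gamma\le4k\eta+4k^2\eta^2\le6k\eta.$$

Define $f^+:=U_k$ and $f^-:=1-\sum_{i\le k}t_i^+U_{i-1}$. Then

$$1_P-f^-=\sum_{i\le k}\Big[t_i^+(U_{i-1}-1_{P_{i-1}})+(t_i^+-t_i)1_{P_{i-1}}\Big].$$

This function is nonnegative, and its integral is at most $7k^2\eta$. Thus $\int(f^+-f^-)\,d\gamma\le13k^2\eta=\varepsilon$. The norm bounds follow from submultiplicativity. □

## 3. Half-space discrepancy and stability of programs with joint probabilistic constraints

We now prove the main result. It also covers measures dominated by a multiple of a normal distribution, such as truncated normal distributions.

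**THEOREM 3.1**

Let $\mu$ and $\nu$ be probability measures on $\mathbb R^s$. Assume that $\mu\le M\mu_0$ for some $M\ge1$ and some normal distribution $\mu_0$, which may be degenerate. If $\alpha_H(\mu,\nu)\le\alpha$ with $\alpha\in(0,1]$, then for every $k\ge1$

$$\alpha_k(\mu,\nu)\le CMk\exp\big(-c(\log(1/\alpha))^{1/13}\big). \tag{3.1}$$

In particular, if $\mu$ is normal and $\varepsilon\in(0,1]$, then

$$\alpha_H(\mu,\nu)\le\exp\big(-C\log^{13}(ek/\varepsilon)\big)\quad\text{implies}\quad\alpha_k(\mu,\nu)\le\varepsilon.$$

*Proof*

Suppose first that $\mu_0$ is non-degenerate. Both discrepancies are affinely invariant, so we may take $\mu_0=\gamma$.

Let $|\theta|=1$, $\ r\ge0$ and $R>0$. Consider the function of $y\in\mathbb R$ that equals $e^{iry}$ on $[-R,R]$ and is continued by constants. Its total variation is $2rR$, so its integrals under the two distributions of $y=\langle\theta,z\rangle$ differ by at most $2rR\alpha$. The event $|y|>R$ has probability at most $M/R^2$ under $\mu$, and at most $M/R^2+2\alpha$ under $\nu$. With $R=\alpha^{-1/2}$, the characteristic functions therefore satisfy

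$$|\hat\mu(r\theta)-\hat\nu(r\theta)|\le2rR\alpha+4M/R^2+4\alpha\le8M(1+r)\sqrt\alpha.$$

It follows that

$$\Big|\int g\,d(\mu-\nu)\Big|\le8M\sqrt\alpha\,\|g\|_{\mathcal A}\qquad(g\in\mathcal A). \tag{3.2}$$

Define $L\ge0$ by $4C_1L^{13}=\log(1/\alpha)$, and put $\varepsilon:=ek\,e^{-L}$. If $\varepsilon>1$, then (3.1) is trivial. Otherwise $L=\log(ek/\varepsilon)\ge1$. For a $k$-polyhedron $P$, theorem 2.6 provides functions $f^\pm$ of norm at most $\alpha^{-1/4}$. By (3.2),

$$\nu(P)-\mu(P)\le\int f^+\,d(\nu-\mu)+\int(f^+-f^-)\,d\mu\le8M\alpha^{1/4}+M\varepsilon.$$

The same bound for $\mu(P)-\nu(P)$ follows by using $f^-$. Since $\alpha^{1/4}\le e^{-L}$, we obtain (3.1).

Now let $\mu_0$ be degenerate, supported on a proper affine subspace $S$. A uniformly chosen hyperplane through $S$ almost surely misses any given point outside $S$. By Fubini's theorem, some hyperplane $H\supset S$ has $\nu(H\setminus S)=0$. The two open half-spaces bounded by $H$ are $\mu$-null, so $\nu(S)\ge1-2\alpha$.

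Let $\nu'$ be the image of $\nu$ under orthogonal projection onto $S$. Then $\alpha_k(\nu,\nu')\le2\alpha$ and $\alpha_H(\mu,\nu')\le\alpha$. The first part of the proof, applied within $S$, gives the result. □

*Remark 3.2*

For $\mu_0=\gamma$, the proof uses $\nu$ only through $\delta:=\sup_\xi|\hat\mu(\xi)-\hat\nu(\xi)|/(1+|\xi|)$. Thus (3.1) also holds with any $\alpha\in(0,1]$ such that $\delta\le\alpha$. In this form it is a smoothing inequality of Esseen's type for polyhedra, with constants independent of the dimension.

Consider the program

$$\min\{f(x):x\in X_p(\nu)\},\qquad X_p(\nu):=\{x\in X:\nu(H_j(x))\ge p_j,\ j=1,\dots,r\},$$

where $f:\mathbb R^m\to\mathbb R$, $\ X\subset\mathbb R^m$ and $p_j\in(0,1)$. Denote its optimal value by $\phi(\nu)$. We assume that every $H_j(x)$ is a $k$-polyhedron. The principal example is

$$H_j(x)=\{z:A_j(z)x\ge b_j(z)\},$$

where the technology matrix $A_j$ has $k$ rows, and $A_j$ and $b_j$ depend affinely on $z$.

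**COROLLARY 3.3**

Let $\mu$ be normal, let $\alpha_H(\mu,\nu)\le\alpha$ with $\alpha\in(0,1]$, and let $\varepsilon$ be the right-hand side of (3.1) for $M=1$.

(a) We have $X_{p+\varepsilon}(\mu)\subset X_p(\nu)\subset X_{p-\varepsilon}(\mu)$, where $\varepsilon$ is added or subtracted componentwise.

(b) Under the assumptions of lemma A.4, the localized solution set $\psi_U$ is upper semicontinuous at $\mu$ with respect to $\alpha_H$. Moreover, $|\phi_U(\mu)-\phi_U(\nu)|\le L_0\varepsilon$ whenever $\varepsilon<\delta_0$, with the constants of that lemma.

(c) Let $f$ and $X$ be convex, let each $H_j$ have a convex graph, and let $\phi(\mu)$ be finite. Suppose that $\bar x\in X$ and $\eta\in(0,1]$ satisfy $\mu(H_j(\bar x))\ge e^\eta p_j$ for all $j$. Put $p_*:=\min_jp_j$. If $2\varepsilon\le\eta p_*$, then

$$|\phi(\mu)-\phi(\nu)|\le\frac{2\varepsilon}{\eta p_*}\big(f(\bar x)-\phi(\mu)\big).$$

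*Proof*

Theorem 3.1 gives $\alpha_k(\mu,\nu)\le\varepsilon$. This proves (a) and, with lemma A.4, also (b).

For (c), put $v(t):=\inf\{f(x):x\in X_{e^tp}(\mu)\}$. By lemma A.1(a), the functions $x\mapsto\mu(H_j(x))$ are logarithmic concave. Hence $v$ is convex and nondecreasing, with $v(0)=\phi(\mu)$ and $v(\eta)\le f(\bar x)$. It follows that

$$|v(\pm t)-v(0)|\le\frac t\eta\big(f(\bar x)-v(0)\big)\qquad(0\le t\le\eta).$$

For $t:=2\varepsilon/p_*\le1$ we have $e^{-t}p_j\le p_j-\varepsilon$ and $p_j+\varepsilon\le e^tp_j$. By (a), $v(-t)\le\phi(\nu)\le v(t)$. □

There is also a consequence for recourse models. For separable recourse, one-dimensional Wasserstein distances suffice for stability [26, remark 2.11]. Suppose instead that recourse is complete, that the recourse matrix and the costs are fixed, and that the remaining data are affine in $z$. If the dual feasible set has $k$ vertices, the recourse cost is a maximum of $k$ affine functions of $z$. Note that $k$ now counts dual vertices, not rows.

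**COROLLARY 3.4**

Let $F(z)=\max_{i\le k}(\langle a_i,z\rangle+c_i)$ with $|a_i|\le1$, and let $\nu$ have a finite first moment. Suppose that, for every unit vector $\theta$, the $L_1$-Wasserstein distance between the distributions of $\langle\theta,z\rangle$ under $\gamma$ and $\nu$ is at most $w\in(0,1]$. Then

$$\Big|\int F\,d(\gamma-\nu)\Big|\le Ck\exp\big(-c(\log(1/w))^{1/13}\big).$$

*Proof*

On the line, the Wasserstein distance is the $L_1$-distance of the distribution functions. The standard normal density is bounded by $1/2$, so $\alpha_H(\gamma,\nu)\le\sqrt w$. By theorem 3.1, $\alpha_k(\gamma,\nu)\le Ck\beta$, where $\beta:=\exp(-c(\log(1/w))^{1/13})$.

We may assume $\max_ic_i=0$, so that $|F(z)|\le\max_i|\langle a_i,z\rangle|$. Truncate $F$ at the levels $\pm R$. The sublevel sets of $F$ are $k$-polyhedra, so the two integrals of the truncated function differ by at most $CRk\beta$.

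The truncation error is at most $\sum_i(|\langle a_i,z\rangle|-R)_+$. Its integral is at most $k/R$ under $\gamma$, and at most $k/R+kw$ under $\nu$. Choose $R=\beta^{-1/2}$. □

The next two propositions show what cannot be improved in theorem 3.1. The first is a normal counterpart of a lower bound for Boolean formulas in [7].

**PROPOSITION 3.5**

For all sufficiently large $k$ and all integers $1\le d\le k^{1/4}$, there is a probability measure $\nu$ on $\mathbb R^k$ with

$$\alpha_H(\gamma,\nu)\le k^{-d/4},\qquad\alpha_k(\gamma,\nu)\ge\tfrac14d^{-d}.$$

*Proof*

Choose $t$ with $\gamma(z_1>t)=1/k$, so that $1\le t\le\sqrt{2\log k}$. Let $\rho_0$ and $\rho_1$ be the standard normal distribution conditioned on $(-\infty,t]$ and on $(t,\infty)$, respectively. For a uniformly chosen $d$-element set $S\subset\{1,\dots,k\}$, define the signed measure

$$\zeta:=\mathbb E_S\Big[\bigotimes_{i\in S}(\rho_0-\rho_1)\otimes\bigotimes_{i\notin S}\rho_0\Big].$$

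Its total mass is zero.

Consider the event that exactly the coordinates in a given $j$-element set exceed $t$. On this event, $\zeta$ and $\gamma$ are multiples of the same product measure. The multiplier for $\zeta$ vanishes if $j>d$, and otherwise has absolute value at most $(d/k)^j$. The multiplier for $\gamma$ is at least $k^{-j}/4$. Thus $\nu:=\gamma+\frac14d^{-d}\zeta$ is a probability measure. On the orthant $\{z:z_i\le t\text{ for all }i\}$ it differs from $\gamma$ by $\frac14d^{-d}$.

For $\xi\in\mathbb R^k$, put $x_i:=\min\{1,|\xi_i|\}$ and $Y:=\sum_ix_i^2$. We have

$$|\hat\rho_0(\xi_i)-\hat\rho_1(\xi_i)|\le Ctx_i,\qquad|\hat\rho_0(\xi_i)|\le e^{-cx_i^2}.$$

The first bound holds because both first absolute moments are at most $Ct$. The second follows near zero from Taylor's formula, and away from zero from $|\hat\rho_0(y)-e^{-y^2/2}|\le2/k$.

By the inequalities of Maclaurin and Cauchy–Schwarz, $\mathbb E_S\prod_{i\in S}x_i\le(Y/k)^{d/2}$. Since $\sum_{i\notin S}x_i^2\ge Y-d$, we get for large $k$

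$$|\hat\zeta(\xi)|\le\Big(\frac{Ct^2Y}k\Big)^{d/2}e^{-cY}\le\Big(\frac{Ct^2d}k\Big)^{d/2}\min\{1,\sqrt Y\}\le k^{-d/3}\min\{1,|\xi|\}.$$

Apply lemma A.3 to each projection, with $T=k^{d/3}$. This gives $\alpha_H(\gamma,\nu)\le Ck^{-d/3}d\log k\le k^{-d/4}$. □

Take $d=\lfloor\log k/\log\log k\rfloor$. Then $\alpha_k\ge1/(4k)$, although $\alpha_H\le\exp(-c\log^2k/\log\log k)$. So no estimate $\alpha_k\le Ck^C\alpha_H^c$ holds at the normal distribution, and the exponent $1/13$ in (3.1) cannot be replaced by a number greater than $1/2$.

The second example shows that smooth densities and bounded covariances cannot replace normality. It adapts the Chebyshev construction from approximate inclusion–exclusion [18].

**PROPOSITION 3.6**

For all sufficiently large $k$ there are probability measures $\mu,\nu$ on $\mathbb R^k$ with

$$\alpha_H(\mu,\nu)\le\exp\big(-c\sqrt{k/\log k}\big),\qquad\alpha_k(\mu,\nu)\ge1/5.$$

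Both are finite mixtures of translates of $\gamma$, with mean zero and covariance matrices between $I$ and $\frac54I$.

*Proof*

Put $R:=4\sqrt{\log k}$, $\ q:=1/(4R^2)$ and $d:=\lfloor\sqrt{kq/6}\rfloor\ge2$. For $p\in[0,q]$, let $\mu_p$ be the distribution of $y+Rx$. Here $y$ has distribution $\gamma$, and the coordinates of $x$ are independent of each other and of $y$. They take the values $1,-1,0$ with probabilities $p/2,\ p/2,\ 1-p$. Every mixture of the $\mu_p$ has the stated moments.

Let $P:=\{z:z_i\le R/2\text{ for all }i\}$. Since $\max_i|y_i|<R/2$ with probability at least $1-2/k$,

$$|\mu_p(P)-(1-p/2)^k|\le2/k.$$

Let $p_0,\dots,p_d$ be the extremal points of the Chebyshev polynomial of degree $d$ for the interval $[q/d^2,q]$. Let $w_j$ be the values at $0$ of the associated Lagrange polynomials. Their signs alternate, so

$$\sum_j|w_j|=\cosh\Big(d\log\frac{d+1}{d-1}\Big)<5.$$

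The signed measure $\delta_0-\sum_jw_j\delta_{p_j}$ annihilates all polynomials of degree at most $d$. It therefore equals $a(\pi-\pi')$, where $1\le a\le3$ and $\pi,\pi'$ are probability measures with equal moments up to order $d$. Put $\mu:=\int\mu_p\,\pi(dp)$ and $\nu:=\int\mu_p\,\pi'(dp)$. Since $kp_j/2\ge3$,

$$\mu(P)-\nu(P)\ge\tfrac13(1-5e^{-3})-4/k\ge1/5.$$

The characteristic function

$$\hat\mu_p(\xi)=e^{-|\xi|^2/2}\prod_i\big(1-p(1-\cos R\xi_i)\big)$$

is a polynomial in $p$. For complex $p$ with $|p|\le2q$ it satisfies

$$|\hat\mu_p(\xi)-\hat\mu_0(\xi)|\le e^{-|\xi|^2/2}\big(e^{|\xi|^2/4}-1\big)\le\tfrac14|\xi|^2e^{-|\xi|^2/4}.$$

By Cauchy's estimates, its Taylor remainder after degree $d$ is at most $2^{-d}$ times this bound on $[0,q]$. The equality of moments gives $|\hat\mu(\xi)-\hat\nu(\xi)|\le2^{-d}|\xi|^2e^{-|\xi|^2/4}$. Lemma A.3 with $T\to\infty$ yields $\alpha_H(\mu,\nu)\le C2^{-d}$. □

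Our last application concerns scenario generation. Independent sampling makes $\alpha_k$ small with polynomially many points, but only with high probability. Theorem 3.1 reduces the deterministic construction of such points to the case of a single row.

**COROLLARY 3.7**

There is a deterministic algorithm that, given $s$, $k$ and a rational $\varepsilon\in(0,1]$, lists

$$N\le s^C\exp\big(C\log^{14}(ek/\varepsilon)\big)$$

points of $\mathbb R^s$ whose empirical distribution $\nu$ satisfies $\alpha_k(\gamma,\nu)\le\varepsilon$. Its running time obeys a bound of the same form.

*Proof*

Apply lemma A.5 with $\alpha=\exp(-C\log^{13}(ek/\varepsilon))$, and then theorem 3.1. □

Preimages of $k$-polyhedra under affine maps are $k$-polyhedra. Affine images of these points therefore serve every normal distribution on $\mathbb R^s$, and the inclusions of corollary 3.3(a) hold with this $\varepsilon$ for all models with $k$ rows simultaneously. Counting the points in a polyhedron computes its normal probability to within $\varepsilon$, deterministically and in quasi-polynomial time.

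## Appendix

The following known results were used above.

**LEMMA A.1**

(a) [23,24] Normal distributions and their restrictions to convex sets are logarithmic concave, and so are their affine images. If $\mu$ is logarithmic concave and $H$ is a closed-valued multifunction with convex graph, then $x\mapsto\mu(H(x))$ is logarithmic concave.

(b) [4] If $Q$ is convex and $\gamma(Q)>0$, then the covariance matrix of $\gamma(\cdot\mid Q)$ is at most $I$.

(c) [15] A nonnegative random variable $Y$ with a logarithmic concave density satisfies $\mathbb EY^2\le2(\mathbb EY)^2$.

**LEMMA A.2** (see [1,14])

Let $h_m$ denote the Hermite polynomials, orthonormal in $L_2(\gamma)$.

(a) For $r_j\in[0,1]$, the operator that sends $f$ to $z\mapsto\int f\big((r_jz_j+\sqrt{1-r_j^2}\,y_j)_j\big)\gamma(dy)$ multiplies the coefficient of $h_m$ by $\prod_jr_j^{m_j}$.

(b) A polynomial $p$ of degree at most $d$ satisfies $\|p\|_{L_4(\gamma)}\le3^{d/2}\|p\|_2$.

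(c) In one variable, for $m\ge1$,

$$h_m'=\sqrt m\,h_{m-1},\qquad|h_m(x)|\le Ce^{x^2/4},\qquad|h_m(x)|\le(|x|+\sqrt m)^m.$$

The last bound follows from $\sqrt{m!}\,h_m(x)=\int(x+iy)^m\gamma(dy)$.

**LEMMA A.3** (Esseen [9]; see [10, section XVI.3])

Let $\mu,\nu$ be probability measures on $\mathbb R$, and let $\mu$ have a density bounded by $1$. Then, for every $T>0$,

$$\alpha_H(\mu,\nu)\le C\int_{-T}^T\frac{|\hat\mu(r)-\hat\nu(r)|}{|r|}\,dr+\frac CT.$$

**LEMMA A.4** [26, theorem 3.2]

In the program of section 3, let $f$ be Lipschitz on bounded sets, let $X$ be closed, and let the $H_j$ have closed graphs. For a bounded open set $U$, let $\phi_U(\nu)$ and $\psi_U(\nu)$ be the optimal value and the solution set under the additional constraint $x\in\operatorname{cl}U$. Suppose that $\emptyset\ne\psi_U(\mu)\subset U$. Suppose also that $(x,v)\map\mapsto\operatorname{dist}(x,X_v(\mu))$ is Lipschitz near $(x_0,p)$ for each $x_0\in\psi_U(\mu)$.

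Then $\psi_U$ is upper semicontinuous at $\mu$ with respect to $\alpha_k$. Moreover, there are $L_0,\delta_0>0$ such that $\alpha_k(\mu,\nu)<\delta_0$ implies

$$\emptyset\ne\psi_U(\nu)\subset U,\qquad|\phi_U(\mu)-\phi_U(\nu)|\le L_0\alpha_k(\mu,\nu).$$

(The cited theorem requires the discrepancy to be a metric, which $\alpha_k$ is by [6].)

**LEMMA A.5** [17]

For every $s$ and every $\alpha\in(0,1/4]$ there is an explicit, efficiently computable map from $\{0,1\}^b$ to $\mathbb R^s$, with

$$b=O\big(\log s+\log(1/\alpha)\log\log(1/\alpha)\big),$$

such that the image $\nu$ of the uniform distribution satisfies $\alpha_H(\gamma,\nu)\le\alpha$.
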